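\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ub}{\bar u}
\newcommand{\gb}{\bar\gamma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Oscillation and Infinitely Many Bands in Optimal Reinsurance for Gerber-Shiu Functions with Very Light-Tailed Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the structure of the dynamic proportional reinsurance that minimizes an expected discounted penalty in the Cram\'er-Lundberg model. Premiums follow the expected value principle, and the penalty is any positive, bounded, continuous and nondecreasing function of the deficit at ruin. Suppose that the claim density is positive, smooth and decays at least like a Weibull density of shape greater than one, and that the limiting retention is below one. We prove that the optimal retention then crosses its limit infinitely often. At an explicit critical discount rate, the reserve axis contains infinitely many alternating bands of positive and negative optimal net premium. For each claim distribution, at most one pair of reinsurer's loading and normalized discount rate has to be excluded, and none for truncated normal claims. For exponential claims and subcritical positive discount rates there is no such oscillation. If the rate is also below an explicit bound, then for every penalty a single threshold separates run-off from growth.
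\end{abstract}

\section{Introduction and Preliminaries}
\subsection{Motivation}
Dynamic reinsurance in the Cram\'er-Lundberg model goes back to \citet{S01} and \citet{HV03}, who minimized the probability of ruin. \citet{PT18} replaced this criterion by the discounted penalty functions of \citet{GS98}, and found that the insurer may now choose a negative net premium and head for ruin on purpose. Their computations for exponential claims suggest a simple picture. The business is run off below some capital level, it grows above that level, and the retention settles at the value maximizing the adjustment coefficient, as in \citet{W83} and \citet{HS04}.

The theoretical results we are aware of concern only the limit. For the ruin probability, convergence of the optimal retention is treated in Chapter 4 of \citet{S08}, and it was recently extended to prevention strategies by \citet{KS26}. They leave open whether the retention eventually approaches its limit from one side, and whether one threshold, or finitely many, can describe the decision between run-off and growth. For dividends, the corresponding questions have shaped the subject. Band strategies are optimal in general and barriers for exponential claims \citep{G69}, barriers can fail \citep{AM05}, and there are sufficient conditions for their optimality \citep{L08,APP15}. An example with four bands is given by \citet{AG22}.

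We answer both questions in the negative for a large class of claim distributions, which contains the truncated normal distributions and the Weibull distributions of shape greater than one. Apart from at most one exceptional parameter pair, the optimal retention oscillates forever around an interior limit, whatever the deficit penalty. This includes the classical minimization of the ruin probability. At a critical discount rate the oscillation produces infinitely many bands. For exponential claims and small discount rates, we prove that the simple picture is correct.

The main step is an exact \emph{linear} convolution identity between the value and the slope, at the limiting retention, of the expression minimized in the Hamilton-Jacobi-Bellman (HJB) equation. Optimality forces the value to be comparable to the square of the slope, and the two relations are incompatible with a slope of constant sign. The guiding principle comes from linear delay equations, where the absence of real characteristic roots forces oscillation, see \citet{GL91}. Here the equation is nonlinear, and we must also exclude solutions that decay faster than every exponential or vanish eventually.

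\subsection{The model}
Claims $Y_i$ arrive at the jump times $T_i$ of a Poisson process $N_t$ with intensity $\lambda$. They are independent of $N$ and of each other, with mean $\beta<\infty$ and a common density $g$. We assume throughout that $g$ is positive and continuous on $(0,\infty)$ and that $yg(y)$ is bounded. A strategy is a process $(u_t)$ with values in $[0,1]$, previsible with respect to the claim history. The controlled reserve is
\[
 X_t=x+\int_0^tc(u_s)\,ds-\sum_{i=1}^{N_t}u_{T_i}Y_i .
\]
With safety loadings $0<\eta<\theta$ for cedent and reinsurer, the net premium is
\[
 c(u)=au-b,\qquad a=\lambda\beta(1+\theta),\qquad b=\lambda\beta(\theta-\eta).
\]
It vanishes at the \emph{break-even retention} $\ub=b/a\in(0,1)$.

By a \emph{penalty} we mean a bounded, continuous, nondecreasing function $w:[0,\infty)\to(0,\infty)$, and we write $\|w\|=\sup w$. For $\tau=\inf\{t:X_t\le0\}$ and $\delta\ge0$, set
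\[
 \Phi^u(x)=\E_x\big[e^{-\delta\tau}w(|X_\tau|);\,\tau<\infty\big],\qquad V(x)=\inf_u\Phi^u(x).
\]
In particular $V(x)=w(-x)$ for $x\le0$. The choice $w=1$, $\delta=0$ gives the minimal ruin probability. Ruin is called \emph{smooth} if it is caused by the drift.

\subsection{Properties of the value function}
\begin{lemma}\label{basic}
$V$ is positive and nonincreasing on $\R$, and Lipschitz on $(0,\infty)$.
\end{lemma}
\begin{proof}
Let $0\le y<x$. As in \citet{PT18}, full reinsurance from $x$ down to $y$ gives $V(x)\le V(y)$. For $y>0$, no reinsurance from $y$ up to $x$ gives $V(y)\le V(x)+\lambda\|w\|(x-y)/c(1)$.

For positivity, put $T=2x/b$. Before $T_1$ any strategy is deterministic. If its claim-free path reaches $0$ by time $T$, then $\Pro(\tau\le T)\ge e^{-\lambda T}$. Otherwise $\int_0^Tu_t\,dt\ge\ub T/2$, so $u_t\ge\ub/4$ on a subset of $[0,T]$ of measure at least $\ub T/4$. A first claim in this set that exceeds $4(x+aT)/\ub$ causes ruin. Hence $\Pro(\tau\le T)$ is bounded away from zero over all strategies.
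\end{proof}

For $x>0$ define
\[
 \ell(x,u)=\lambda\E[V(x-uY)]-(\lambda+\delta)V(x),\qquad
 \Ham(x,p)=\min_{u\in[0,1]}\{\ell(x,u)-c(u)p\}.
\]
Both functions are continuous. For $u>0$ we have
\[
 \ell(x,u)=\lambda\int_{(-\infty,x)}\Pro(uY>x-z)\,(-dV)(z)-\delta V(x),
\]
so $\ell$ is differentiable in $u>0$. The next lemma is the HJB equation of \citet{PT18}, together with the usual viscosity inequality (cf.\ \citealp{AM05}).

\begin{lemma}\label{hjb}
If $V$ is differentiable at $x>0$, then $\Ham(x,-V'(x))=0$. If $\varphi$ is $C^1$ and $V-\varphi$ has a local minimum at $x>0$, then $\Ham(x,-\varphi'(x))\le0$.
\end{lemma}
\begin{proof}
The dynamic programming principle states that, for stopping times $S$,
\[
 V(x)=\inf_u\E_x\big[e^{-\delta(S\wedge\tau)}V(X_{S\wedge\tau});\,S\wedge\tau<\infty\big].
\]
With $S=T_1\wedge t$ and $t\downarrow0$, the continuity of $\ell$ gives
\[
 V(x)=\inf\Big\{V\Big(x+\int_0^tc(u_s)\,ds\Big)+\int_0^t\ell(x,u_s)\,ds\Big\}+o(t),
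\]
where the infimum is over deterministic controls. For the first claim, expand $V$ at $x$. For the second, use $V(y)-V(x)\ge\varphi(y)-\varphi(x)$ and expand $\varphi$.
\end{proof}

Since $c$ takes both signs, the HJB equation allows two slopes. Put
\[
 P_-(x)=\sup_{u<\ub}\frac{\ell(x,u)}{c(u)},\qquad P_+(x)=\inf_{u>\ub}\frac{\ell(x,u)}{c(u)},
\]
and call $x>0$ a \emph{rest point} if $P_-(x)=P_+(x)$.

\begin{lemma}\label{bands}
The functions $P_\pm$ are continuous and $P_-\le P_+$. For every component $(x_1,x_2)$ of $\{P_-<P_+\}$ there is $s\in[x_1,x_2]$ such that
\[
 -V'=P_-\ \text{ on }(x_1,s),\qquad -V'=P_+\ \text{ on }(s,x_2).
\]
At rest points, $V$ is differentiable and $-V'=P_-=P_+$.
\end{lemma}
\begin{proof}
We have $\Ham(x,p)\ge0$ if and only if $P_-(x)\le p\le P_+(x)$. Such a $p$ exists for every $x$, by Lemmas \ref{basic} and \ref{hjb} and the continuity of $\Ham$. If $\ell(x,\ub)=0$, then $\ub$ is an interior minimizer for every such $p$, so $p=\partial_u\ell(x,\ub)/a$ and $x$ is a rest point. It follows that $\Ham(x,p)>0$ whenever $P_-(x)<p<P_+(x)$. In particular $-V'\in\{P_-,P_+\}$ almost everywhere.

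By definition $P_+$ is upper and $P_-$ is lower semicontinuous. This gives continuity at rest points. At other points, continuity follows because $\{\Ham>0\}$ is open. The statement on $V'$ at rest points is now immediate.

On $(x_1,x_2)$ choose $\varphi$ with $-\varphi'=(P_-+P_+)/2$. By Lemma \ref{hjb}, $V-\varphi$ has no local minimum there. So it increases up to some $s$ and decreases afterwards. This identifies $-V'$ almost everywhere on both intervals, and hence everywhere on them.
\end{proof}

We call the nonempty intervals $(x_1,s)$ \emph{decline bands} and the nonempty intervals $(s,x_2)$ \emph{growth bands}. If $x_1<s<x_2$, then $s$ is a \emph{kink}. Set
\[
 p(x)=-V'(x+),\quad H(x,u)=\ell(x,u)-c(u)p(x),\quad U(x)=\{u:H(x,u)=0\}.
\]
Then $H\ge0$, the set $U(x)$ is nonempty, and $p$ is continuous except at the countably many kinks. On decline bands $U(x)\subset[0,\ub)$. On growth bands and at kinks $U(x)\subset(\ub,1]$. At rest points $\min U(x)\le\ub\le\max U(x)$, since otherwise a small change of $p$ would make $\Ham$ positive.

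\begin{lemma}\label{verif}
For every strategy and every $x>0$,
\[
 \Phi^u(x)-V(x)=\E_x\int_0^\tau e^{-\delta t}H(X_t,u_t)\,dt
 +\big(w(0)-V(0+)\big)\E_x\big[e^{-\delta\tau};\text{smooth ruin}\big].
\]
\end{lemma}
\begin{proof}
Between claims, $V(X_t)$ has derivative $-p(X_t)c(u_t)$ for almost all $t<\tau$, because $c(u_t)=0$ for almost all times spent at kinks. At smooth ruin it jumps from $V(0+)$ to $w(0)$. Apply the compensation formula to $e^{-\delta s}V(X_s)$ on $[0,t\wedge\tau]$ and let $t\to\infty$. Since $V(X_t)$ is at most the cost of continuing with $u$, the remainder $\E_x[e^{-\delta t}V(X_t);t<\tau]$ is at most $\|w\|\Pro(t<\tau<\infty)$, which tends to zero.
\end{proof}

Thus every optimal strategy satisfies $u_t\in U(X_t)$ for almost all $t<\tau$. Conversely, such a strategy is optimal if it avoids smooth ruin or if $V(0+)=w(0)$. We call the elements of $U(x)$ the \emph{optimal retentions} at $x$.

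\begin{remark}
For $\delta=0$ there is exactly one growth band. Indeed, $\ell\ge0$ and $P_-=0$, while $P_+(x)>0$ as soon as $V$ is not constant on $(-\infty,x]$. Since $V$ is positive and tends to zero, Lemma \ref{bands} gives $x_0\in[0,\infty)$ such that $V$ is constant on $(0,x_0]$ and $(x_0,\infty)$ is a growth band. Multiple bands are therefore an effect of discounting.
\end{remark}

\section{Main Results}
We call the claims \emph{very light-tailed} if $g$ is $C^1$ on $(0,\infty)$ and, for some $C,\varepsilon_0>0$,
\begin{equation}\label{light}
 g(y)+y|g'(y)|\le C\exp(-y^{1+\varepsilon_0}),\qquad y>0 .
\end{equation}
This holds for Weibull claims of shape greater than one and for truncated normal claims, that is, normal variables conditioned to be positive.

For very light-tailed or exponential claims, let $M(z)=\E[e^{zY}]$ and let $z^*>0$ solve $M'(z^*)=(1+\theta)\beta$. Define
\[
 \delta_c=\lambda(M(z^*)-1),\qquad \gamma^*=\frac{\delta+az^*-\delta_c}{b},\qquad u^*=\frac{z^*}{\gamma^*}.
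\]
By strict convexity, $az^*>\delta_c$, and the Lundberg function satisfies
\begin{equation}\label{kappa}
 \kappa(u,s):=\lambda(M(us)-1)-c(u)s-\delta\ \ge\ b(s-\gamma^*),
\end{equation}
with equality exactly when $us=z^*$. So if $u^*\le1$, it maximizes the adjustment coefficient, and the maximum is $\gamma^*$. Moreover $c(u^*)\gamma^*=\delta_c-\delta$. Hence the \emph{critical discount rate} $\delta_c$ is the one for which $u^*=\ub$.

\begin{theorem}\label{osc}
Let the claims be very light-tailed. There is a set $\mathcal E\subset\R^2$ with at most one element, depending only on the claim distribution, such that the following holds whenever $u^*<1$ and $(\theta,\delta/\lambda)\notin\mathcal E$.

For every penalty and all large $x$, there is a unique optimal retention $u(x)$. It converges to $u^*$, and $u(x)-u^*$ takes strictly positive and strictly negative values on every half-line $[N,\infty)$. In particular, $u$ is not eventually monotone.

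For truncated normal claims, $\mathcal E$ is empty.
\end{theorem}

\begin{theorem}\label{infinite}
Let the claims be very light-tailed and let $(\theta,\delta_c/\lambda)\notin\mathcal E$, which excludes at most one value of $\theta$. Fix any $\eta\in(0,\theta)$ and any penalty.
\begin{enumerate}[(i)]
\item For $\delta=\delta_c$, every half-line $[N,\infty)$ contains infinitely many growth bands and infinitely many decline bands.
\item For every $n$, there is an open interval of discount rates around $\delta_c$ for which there are at least $n$ bands of each kind.
\end{enumerate}
\end{theorem}

An optimally controlled reserve cannot cross a decline band upwards. At the critical rate there are thus arbitrarily high levels at which the insurer accumulates capital, but above each of them lies a level that it chooses not to pass.

Exponential claims, the Weibull case of shape one, behave differently. For them $\delta_c=\lambda(\sqrt{1+\theta}-1)$.

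\begin{theorem}\label{expo}
Let the claims be exponential, let $0<\delta<\delta_c$, and let $w$ be any penalty.
\begin{enumerate}[(i)]
\item There is an unbounded growth band $(x_0,\infty)$, and $V$ is log-concave on it. If $u^*<1$, then for large $x$ the optimal retention $u(x)$ is unique and $u(x)-u^*$ does not change sign.
\item If
\begin{equation}\label{T}
 (\lambda+\delta)^2+\lambda\delta(1+\eta)/\ub<\lambda^2(1+\theta),
\end{equation}
then $(0,x_0)$ is empty or a single decline band. So the optimal net premium is negative below $x_0$ and positive above $x_0$.
\item If \eqref{T} holds, $u^*<1$ and
\begin{equation}\label{S}
 \lambda\E[w(uY)]>\big(\lambda+\delta+c(u)\gamma^*\big)w(0)\quad\text{for all }u\in[0,1],
\end{equation}
then $x_0>0$ and the feedback strategy $x\mapsto\max U(x)$ is optimal. From every $x\in(0,x_0)$ it leads to smooth ruin with positive probability.
\end{enumerate}
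\end{theorem}

\section{Oscillation of the Optimal Retention}
In this section we assume \eqref{light} and $u^*<1$. We write $\gamma=\gamma^*$ and $c^*=c(u^*)$, and $C$ denotes constants that may change from line to line. Define
\[
 f(x)=e^{\gamma x}V(x)\quad(x\in\R),\qquad q(x)=-f'(x+),\quad F(x,u)=e^{\gamma x}H(x,u)\quad(x>0).
\]
A direct computation gives
\begin{equation}\label{F}
\begin{split}
 F(x,u)&=-c(u)q(x)+\kappa(u,\gamma)f(x)+I_u(x),\\
 I_u(x)&=\lambda\E\big[e^{\gamma uY}\big(f(x-uY)-f(x)\big)\big].
\end{split}
\end{equation}
Under the constant strategy $u^*$, the process $e^{-\delta t-\gamma X_t}$ is a martingale. This gives the Lundberg bound $f\le\|w\|$. Together with $0\le p(x)\le\ell(x,1)/c(1)$, it shows that $q$ is bounded.

The signed measure $\nu=-df$ has density $q$ on $(0,\infty)$ and finite total variation on $(-\infty,0]$. In terms of $\nu$,
\begin{equation}\label{I}
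 I_u(x)=\int_{(-\infty,x)}k(x-z,u)\,\nu(dz),\qquad k(y,u)=\lambda\E[e^{\gamma uY};uY>y].
\end{equation}
By \eqref{light}, the functions $k$, $\partial_uk$ and $\partial_u^2k$ are bounded by $C_ne^{-ny}$ for every $n$, uniformly in $y>0$ and $u\in[u^*/2,1]$.

\subsection{Asymptotic Behaviour}
We first need a Cram\'er-Lundberg approximation. For the ruin probability, results of this kind are in Chapter 4 of \citet{S08}. We give a proof that allows for penalties, discounting and negative premiums.

\begin{lemma}\label{conv}
As $x\to\infty$, $f(x)$ tends to a constant $C_w>0$ and $q(x)\to0$.
\end{lemma}
\begin{proof}
We first show that for every $\varepsilon>0$ there is $L$ such that, for all $y,m>0$,
\begin{equation}\label{minp}
 f\ge m\text{ on }[y-L,y]\quad\Longrightarrow\quad f\ge m/(1+\varepsilon)\text{ on }[y,\infty).
\end{equation}
Choose $D\ge1$ with $Db>\max_u\kappa(u,\gamma+2)$ and put
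\[
 \psi(x)=e^{-\gamma x}\Big(1+\frac{4\varepsilon}{D^2}\big(De^{-x}-e^{-2x}\big)\Big).
\]
Then $e^{\gamma x}\psi(x)$ is at most $1+\varepsilon$ on $\R$, at least $1$ on $[0,\infty)$, and negative on $(-\infty,-L]$ for some $L$. The operator
\[
 \mathcal A_u\psi(x)=c(u)\psi'(x)+\lambda\E[\psi(x-uY)]-(\lambda+\delta)\psi(x)
\]
multiplies $e^{-sx}$ by $\kappa(u,s)$. So \eqref{kappa} gives $\mathcal A_u\psi>0$ on $[0,\infty)$ for all $u$.

Let $\varphi(x)=me^{-\gamma y}\psi(x-y)/(1+\varepsilon)$. Under the hypothesis of \eqref{minp}, $V-\varphi$ is nonnegative on $(-\infty,y]$ and tends to zero at infinity. If it were negative somewhere, it would have a negative global minimum at some $x>y$. There we would get $\Ham(x,-\varphi'(x))\ge\min_u\mathcal A_u\varphi(x)>0$, contrary to Lemma \ref{hjb}. This proves \eqref{minp}. By Lemma \ref{basic}, it follows that $C_w:=\limsup_{x\to\infty} f(x)>0$.

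Take $x_n\to\infty$ with $f(x_n)\to C_w$. Along a subsequence, $f(x_n+\cdot)$ converges locally uniformly to a Lipschitz function $\tilde f\le C_w=\tilde f(0)$. Passing to the limit in the integrated form of $F(\cdot,u^*)\ge0$ gives
\[
 c^*\tilde f'(x)+\lambda\E\big[e^{z^*Y}\big(\tilde f(x-u^*Y)-\tilde f(x)\big)\big]\ge0\quad\text{a.e.}
\]
The expectation is continuous in $x$. If it were negative at $0$, then $c^*\tilde f'>0$ almost everywhere near $0$, which is impossible at a maximum. Hence it vanishes at $0$, and $g>0$ forces $\tilde f=C_w$ on $(-\infty,0]$. Now \eqref{minp} yields $f\to C_w$.

Consequently $I_u(x)\to0$ uniformly in $u$. By \eqref{F}, every limit point of $q$ is a zero of the concave function
\[
 \chi(t)=\min_u\{C_w\kappa(u,\gamma)-c(u)t\}=\lim_{x\to\infty}e^{\gamma x}\Ham\big(x,e^{-\gamma x}(t+\gamma f(x))\big).
\]
If $c^*=0$ and $\chi(t)=0$, then $u^*$ is an interior minimizer, and differentiating gives $t=0$. If $c^*\ne0$, then $\chi(t)>0$ for small $t$ with $c^*t<0$. In this case $\chi$ has at most two zeros, and there are no large rest points. By Lemma \ref{bands}, $q$ is eventually continuous, so it converges. Its limit is $0$ because $f$ is bounded.
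\end{proof}

The value and the slope of $F(x,\cdot)$ at $u^*$ will be denoted by
\[
 h(x)=F(x,u^*),\qquad v(x)=\partial_uF(x,u^*).
\]

\begin{lemma}\label{square}
There is $N>0$ such that, for $x\ge N$, the set $U(x)$ is a single point $u(x)$, the sign of $v(x)$ is that of $u^*-u(x)$, and
\begin{equation}\label{hv}
 C^{-1}v(x)^2\le h(x)\le Cv(x)^2 .
\end{equation}
Moreover $u(x)\to u^*$, $v(x)\to0$, and $h$ is Lipschitz on $[N,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{F}, \eqref{I} and Lemma \ref{conv}, $F(x,\cdot)\to C_w\kappa(\cdot,\gamma)$ uniformly on $[0,1]$ and in $C^2[u^*/2,1]$. The limit is nonnegative, vanishes only at $u^*$ and has positive second derivative. Let $J$ be a small compact interval with $u^*$ in its interior. For large $x$, all minimizers of $F(x,\cdot)$ are interior to $J$, and $\partial_u^2F$ lies between two positive constants on $J$. Since the minimum is $0$, Taylor's formula gives everything except the Lipschitz property.

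For $u\in J$ and $x>0$, we have almost everywhere
\[
 I_u'(x)=\lambda M(\gamma u)q(x)-\frac\lambda u\int_{(-\infty,x)}e^{\gamma(x-z)}g\Big(\frac{x-z}u\Big)\nu(dz),
\]
which is bounded uniformly in $x$ and $u$. As $h=I_{u^*}-c^*q$, this settles the case $c^*=0$. If $c^*\ne0$, take $J$ with $\ub\notin J$. For large $x$, $q(x)$ is then the minimum (if $c^*>0$) or the maximum (if $c^*<0$) over $u\in J$ of $(I_u(x)+\kappa(u,\gamma)f(x))/c(u)$. These functions are uniformly Lipschitz, and so is $q$.
\end{proof}

\subsection{A Convolution Identity}
Let $\Delta_0$ be the unit mass at $0$, and define signed measures on $[0,\infty)$ by
\[
 K_0(dy)=k(y,u^*)\,dy-c^*\Delta_0(dy),\qquad K_1(dy)=\partial_uk(y,u^*)\,dy-a\Delta_0(dy).
\]
Both $\kappa$ and $\partial_u\kappa$ vanish at $(u^*,\gamma)$. So by \eqref{F} and \eqref{I}, $h$ and $v$ are the densities on $(0,\infty)$ of $K_0*\nu$ and $K_1*\nu$. We use the letters $h$ and $v$ for these measures on all of $\R$ as well. They have finite total variation on $(-\infty,0]$ and bounded densities on $(0,\infty)$. Convolution is commutative, so
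\begin{equation}\label{comm}
 K_0*v=K_1*h\quad\text{on }\R .
\end{equation}
Write $\hat K(r)=\int e^{ry}K(dy)$. From
\[
 \int_0^\infty e^{ry}k(y,u)\,dy-c(u)=\frac{\kappa(u,\gamma+r)-\kappa(u,\gamma)}r
\]
we obtain
\begin{equation}\label{symb}
 \hat K_0(r)=\frac{\kappa(u^*,\gamma+r)}r,\qquad \hat K_1(r)=\frac{\partial_u\kappa(u^*,\gamma+r)}r,\qquad \hat K_0(0)=b>0 .
\end{equation}

\begin{lemma}\label{onesided}
If $v\ge0$ for all large $x$, or $v\le0$ for all large $x$, then $h=v=0$ for all large $x$.
\end{lemma}
\begin{proof}
Enlarge $N$ so that $v$ does not change sign on $[N,\infty)$. By Lemma \ref{square}, $h=o(|v|)$ at infinity.

\emph{Step 1: $v$ is integrable.} Evaluate \eqref{comm} on $(-\infty,T]$. The kernels have finite first moments, and $v$ and $h$ have uniformly bounded variation on unit intervals. Hence, as $T\to\infty$,
\[
 b\int_N^Tv\,dx=\hat K_1(0)\int_N^Th\,dx+O(1).
\]
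Since $v$ has constant sign and $h=o(|v|)$, both are integrable on $[N,\infty)$.

\emph{Step 2: $v$ has all exponential moments.} Fix $r>0$ and integrate the bounded function $\phi(x)=e^{r\min(x,R)}$ against \eqref{comm}. This gives
\[
 \int\phi_0(x)\,v(dx)=\int\phi_1(x)\,h(dx),\qquad \phi_j(x)=\int\phi(x+y)\,K_j(dy).
\]
We have $|\phi_j|\le C_r\phi$, with $C_r$ independent of $R$. Also $\phi_0\ge b\phi$, because $\phi$ is nondecreasing and $k\ge0$. Therefore, with a larger $C_r$,
\[
 b\int_N^\infty|v|\phi\,dx\le C_r\int_N^\infty h\phi\,dx+C_r .
\]
Beyond a point that does not depend on $R$ we have $C_rh\le b|v|/2$. Absorbing this part into the left side and letting $R\to\infty$ shows that $\int_N^\infty|v|e^{rx}dx<\infty$. So we may take transforms in \eqref{comm}:
\begin{equation}\label{lap}
 \kappa(u^*,\gamma+r)\,\hat v(r)=\partial_u\kappa(u^*,\gamma+r)\,\hat h(r),\qquad \operatorname{Re}r>0 .
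\end{equation}

\emph{Step 3: $h$ vanishes eventually.} By \eqref{light}, $\log M(z)$ grows at most polynomially as $z\to\infty$. It is convex and nonnegative for $z\ge0$, so $M'(z)/M(z)\le\log M(z+1)$ also grows at most polynomially. Hence so does the ratio $\partial_u\kappa/\kappa$ in \eqref{lap}, for real $r\to\infty$. The half-line $(-\infty,N)$ contributes $O(e^{rN})$ to $\hat v(r)$ and $\hat h(r)$. With \eqref{hv} and the constant sign of $v$, we find $n\ge1$ such that for all large $r$
\begin{equation}\label{rev}
 \int_N^\infty\sqrt h\,e^{rx}dx\le r^n\Big(\int_N^\infty h\,e^{rx}dx+e^{rN}\Big).
\end{equation}
Suppose that $h$ does not vanish eventually. As $h$ is continuous and tends to zero,
\[
 \xi(r)=\max\{x\ge N:h(x)\ge r^{-2n}/4\}
\]
is well defined for large $r$, is nondecreasing and tends to infinity. Beyond $\xi(r)$ we have $r^nh\le\sqrt h/2$, so \eqref{rev} implies
\[
 \int_{\xi(r)}^\infty\sqrt h\,e^{rx}dx\le Cr^ne^{r\xi(r)} .
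\]
On the other hand, $h$ is Lipschitz. So $h\ge r^{-2n}/C$ on an interval of length $r^{-2n}/C$ starting at $\xi(2r)$, and the left side is at least $r^{-3n}e^{r\xi(2r)}/C$. Thus
\[
 \xi(2r)-\xi(r)\le\frac{4n\log r+C}r .
\]
Summing over $r=2^j$ shows that $\xi$ is bounded, a contradiction. So $h$ vanishes eventually, and by \eqref{hv} so does $v$.
\end{proof}

\subsection{Eventually Constant Retentions}
It remains to exclude that $u(x)=u^*$ for all large $x$. We will see that this forces $M$ to satisfy a first order differential equation of a special kind, and that the parameters of such an equation are unique.

Let $\mathcal R$ be the ring of functions that are analytic on some half-plane $\operatorname{Re}z\ge z_0>0$ and bounded there by $C|z|^ne^{n\operatorname{Re}z}$ for some $C$ and $n$. Functions that agree on a half-plane are identified. This ring has no zero divisors. For a real number $m$ and an affine function $L$, call $(m,L)$ \emph{degenerate} if
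\begin{equation}\label{deg}
 A\,(M'-m)=B\,(M-L)\quad\text{for some }A,B\in\mathcal R\text{ with }A\ne0 .
\end{equation}

\begin{lemma}\label{unique}
There is at most one degenerate pair.
\end{lemma}
\begin{proof}
We first note that $A\in\mathcal R$ and $AM\in\mathcal R$ imply $A=0$. Since $Y$ is unbounded, $M'(z)/M(z)\to\infty$ for real $z\to\infty$. Hence, for suitable $n$, the function $\tilde A(z)=A(z)z^{-n}e^{-nz}$ is bounded on a half-plane $\operatorname{Re}z\ge z_0$ and decays faster than every exponential along the real axis. Apply the Phragm\'en-Lindel\"of principle to $e^{t(z-z_0)}\tilde A(z)$, first in the two quadrants and then in the half-plane. It shows that this function is bounded by $\sup|\tilde A|$ for every $t>0$. So $\tilde A=0$.

Now let \eqref{deg} hold for $(m_j,L_j,A_j,B_j)$, $j=1,2$. Eliminating $M'$ gives
\[
 (A_2B_1-A_1B_2)M=A_1A_2(m_2-m_1)+A_2B_1L_1-A_1B_2L_2 .
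\]
By the first part, $A_2B_1=A_1B_2$. The right side then vanishes, so $A_1(m_2-m_1)=B_1(L_2-L_1)$. Multiplying \eqref{deg} for $j=1$ by $L_2-L_1$ and cancelling $A_1$, we get
\[
 (M'-m_1)(L_2-L_1)=(m_2-m_1)(M-L_1).
\]
As $M'/M\to\infty$ on the real axis, this forces $L_2=L_1$, and then $m_2=m_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc}]
Let $\mathcal E=\{(m/\beta-1,L(0)-1)\}$ if there is a degenerate pair $(m,L)$ with $L(0)\ge1$, and let $\mathcal E=\emptyset$ otherwise. By Lemma \ref{unique} this is well defined, and it depends only on the claim distribution.

Uniqueness and convergence of $u(x)$ are in Lemma \ref{square}. Suppose that $u(x)-u^*$ is eventually nonnegative or eventually nonpositive. By Lemmas \ref{square} and \ref{onesided}, $h$ and $v$ are then finite signed measures carried by some half-line $(-\infty,x_1]$. Therefore
\[
 A(z)=\frac z{u^*}\,\hat h\Big(\frac z{u^*}-\gamma\Big),\qquad B(z)=\hat v\Big(\frac z{u^*}-\gamma\Big)
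\]
belong to $\mathcal R$. The measure $h=K_0*\nu$ is not zero, because
\[
 h((-\infty,T])=-\int f(T-y)\,K_0(dy)\longrightarrow-bC_w\ne0\qquad(T\to\infty).
\]
Hence $A\ne0$. With $z=u^*(\gamma+r)$, equation \eqref{lap} is exactly \eqref{deg} for
\[
 m=(1+\theta)\beta,\qquad L(z)=1+\frac\delta\lambda+\frac{c^*}{\lambda u^*}\,z .
\]
So $(\theta,\delta/\lambda)\in\mathcal E$, contrary to the assumption.

Finally, let $g(y)$ be proportional to $\exp(-(y-\mu)^2/(2\sigma^2))$. Integration by parts gives $M'(z)-\sigma^2g(0+)=(\mu+\sigma^2z)M(z)$. So the unique degenerate pair has $L=0$, and $\mathcal E$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
For $\delta=\delta_c$ we have $u^*=\ub<1$. By Theorem \ref{osc}, there are arbitrarily large $x$ whose only optimal retention exceeds $\ub$. Each lies in a growth band or is the left endpoint of one. There are also arbitrarily large $x$ whose only optimal retention is below $\ub$, and these lie in decline bands. This proves (i).

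For (ii), choose $2n$ compact intervals of positive length that lie alternately in growth and decline bands for $\delta_c$. Let $\pi=(P_-+P_+)/2$, computed at $\delta_c$. On each interval $[y_1,y_2]$ we have $\Ham(x,\pi(x))>0$, and
\[
 V(y_1)-V(y_2)-\int_{y_1}^{y_2}\pi(x)\,dx
\]
is positive in the growth case and negative in the decline case. Since $|e^{-\delta t}-e^{-\delta_ct}|\le|\delta-\delta_c|/\min(\delta,\delta_c)$, both $V$ and $\ell$ are continuous in $\delta$ at $\delta_c$ in the supremum norm. So all these strict inequalities persist for $\delta$ near $\delta_c$. For such $\delta$, the first one gives $P_-<\pi<P_+$ on $[y_1,y_2]$. The second one then shows that the interval still meets a band of its original kind. As the kinds alternate, these bands are distinct.
\end{proof}

\section{Exponential Claims}
We now prove Theorem \ref{expo}. After a change of the monetary unit, $\beta=1$. The assumption $\delta<\delta_c$ then reads $(\lambda+\delta)^2<\lambda a$.

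\subsection{The Local Decay Rate}
For $x,u>0$ define
\[
 \rho(x)=\frac{p(x)}{V(x)},\qquad B_u(x)=\frac{\lambda\E[V(x-uY)]}{V(x)},\qquad n_u(x)=\frac{B_u(x)-\lambda-\delta}{c(u)}\quad(u\ne\ub).
\]
The inequality $H\ge0$ says that $B_u\ge c(u)\rho+\lambda+\delta$, with equality exactly for $u\in U(x)$. So $n_u\ge\rho$ for $u>\ub$ and $n_u\le\rho$ for $u<\ub$. Since the claims are exponential, away from kinks we have
\begin{equation}\label{ode}
 uB_u'=\lambda-(1-u\rho)B_u .
\end{equation}
For $u\in U(x)$, $u>0$, this becomes $B_u'(x)=\Psi(\rho(x),u)$, where
\[
 \Psi(s,u)=\frac{\lambda-(1-us)(c(u)s+\lambda+\delta)}u=c(u)s^2+\Big(\lambda+\delta-\frac{c(u)}u\Big)s-\frac\delta u .
\]
Note that $u\Psi(s,u)=(1-us)\kappa(u,s)$ for $us<1$. For $u\ge\ub$, the unique positive zero $\gamma(u)$ of $\Psi(\cdot,u)$ is the adjustment coefficient of the constant strategy $u$. Thus $\gamma(u)\le\gamma^*$ and $V(x)\le\|w\|e^{-\gamma(u)x}$. Put $\gb=\gamma(\ub)=\delta/((\lambda+\delta)\ub)$. Then $b\gb>\delta$, and
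\begin{align}
 u\Psi(\gb,u)&=(u-\ub)\,\gb\,\Big[c(u)\gb+\lambda+\delta-\frac{\lambda a}{\lambda+\delta}\Big],\label{psibar}\\
 u\Psi(\gamma^*,u)&=a(\gamma^*)^2(u-u^*)^2.\label{psistar}
\end{align}
The bracket in \eqref{psibar} increases with $u$ and is negative at $\ub$. Condition \eqref{T} says that it is still negative at $u=1$.

\begin{lemma}\label{rate}
\begin{enumerate}[(a)]
\item If $u\in U(x)$ and $u>\ub$, then $\rho(x)\ge\gamma(u)$. On every growth band, $\rho$ is nondecreasing.
\item For $s>\gb$ there is $\varepsilon>0$ such that the upper left Dini derivative of $\rho$ is at most $-\varepsilon$ at all points of decline bands where $\rho\ge s$.
\item We have $\rho\le\gb$ at rest points, on bounded growth bands, and on decline bands with positive left endpoint.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Starting from $x$, use the constant retention $u$ until the time $\sigma$ at which the reserve first falls below $x$. Given $\sigma<\infty$, the undershoot is distributed as $uY$ and independent of $\sigma$. The Lundberg martingale gives $\E[e^{-\delta\sigma};\sigma<\infty]=1-u\gamma(u)$. By dynamic programming, $V(x)\le(1-u\gamma(u))\E[V(x-uY)]$. Hence
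\[
 B_u(x)\ge\frac\lambda{1-u\gamma(u)}=c(u)\gamma(u)+\lambda+\delta,
\]
and so $\rho(x)=n_u(x)\ge\gamma(u)$. If $x$ is not a kink, then $n_u'(x)=\Psi(\rho(x),u)/c(u)\ge0$. Since $\rho\le n_u$ with equality at $x$, the lower left Dini derivative of $\rho$ at $x$ is at least $n_u'(x)$. On a growth band $\rho$ is continuous, so it is nondecreasing there.

(b) The function $G(s,u)=\lambda-(1-us)^+(c(u)s+\lambda+\delta)^+$ is continuous and nondecreasing in $s$ for $u\in[0,\ub]$. For $s>\gb$ it is positive on this whole interval. This follows from \eqref{psibar} for $0<u<\ub$, from $b\gb>\delta$ for $u=0$, and from the definition of $\gb$ for $u=\ub$.

Suppose that $\rho(x)\ge s$ and that $U(x)$ contains some $u<\ub$. Then $u>0$, since $H(x,0)=(b\rho(x)-\delta)V(x)>0$. As $B_u>0$, we have $u\Psi(\rho(x),u)\ge G(s,u)$. Therefore
\[
 n_u'(x)\le-\varepsilon,\qquad \varepsilon=b^{-1}\min_{[0,\ub]}G(s,\cdot)>0 .
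\]
The claim follows because $\rho\ge n_u$ with equality at $x$.

(c) Let $x$ be a rest point. If $\ub\in U(x)$, then $B_{\ub}$ has a minimum at $x$. So $\Psi(\rho(x),\ub)=0$ and $\rho(x)=\gb$. Otherwise $U(x)$ contains points $u_1<\ub<u_2$. If $\rho(x)>\gb$, the computations above give $n_{u_1}'(x)<0\le n_{u_2}'(x)$. This is impossible, as $n_{u_2}-n_{u_1}$ is nonnegative and vanishes at $x$.

Finally, $\rho$ is continuous at rest points. A bounded growth band ends at a rest point, and a decline band with positive left endpoint starts at one. So the remaining claims follow from (a) and (b).
\end{proof}

\subsection{The Threshold}
\begin{proof}[Proof of Theorem \ref{expo}]
(i) If there were no unbounded growth band, parts (b) and (c) of Lemma \ref{rate} would give $\limsup_{x\to\infty}\rho(x)\le\gb$. But by \eqref{psibar}, $\gamma(u)>\gb$ for $u$ slightly above $\ub$, and $V(x)\le\|w\|e^{-\gamma(u)x}$. So there is a growth band $(x_0,\infty)$. On it $\rho$ is nondecreasing, which means that $V$ is log-concave.

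Now let $u^*<1$, and note that $u^*>\ub$. For $u>\ub$, the second zero of $\Psi(\cdot,u)$ is negative. Hence $\Psi(s,u)/c(u)\ge s(s-\gamma^*)$ for $s\ge\gamma^*$. If $\rho$ exceeded $\gamma^*$ somewhere in $(x_0,\infty)$, its left Dini derivatives would be at least $\rho(\rho-\gamma^*)$ from there on, and $\rho$ would blow up at a finite level. So $\rho\le\gamma^*$ on $(x_0,\infty)$. The bound $V(x)\le\|w\|e^{-\gamma^*x}$ then gives $\rho\uparrow\gamma^*$.

It follows that $V(x-y)/V(x)\to e^{\gamma^*y}$, and that this ratio is at most $Ce^{\gamma^*y}$ for $y\ge0$. So $B_u(x)\to\lambda/(1-u\gamma^*)$, together with all derivatives in $u$, locally uniformly for $0<u<1/\gamma^*$. Since $B_u$ is nondecreasing in $u$, retentions near or above $1/\gamma^*$ are eventually not optimal. For large $x$ we conclude that $U(x)=\{u(x)\}$ with $u(x)\to u^*$, and that $\partial_un_u=0$ and $\partial_u^2n_u>0$ at $u(x)$. By the implicit function theorem, $u(x)$ is $C^1$, and $u'(x)$ has the sign opposite to $\partial_un_u'$. From \eqref{ode},
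\[
 n_u'=\frac{\Psi(\rho,u)}{c(u)}-\Big(\frac1u-\rho\Big)(n_u-\rho),
\]
so $\partial_un_u'=\partial_u[\Psi(\rho,u)/c(u)]$ at $u=u(x)$.

At $u=u^*$, the expression $\partial_u[\Psi(s,u)/c(u)]$ is affine in $s$. It is positive at $s=0$ and vanishes at $s=\gamma^*$ by \eqref{psistar}. If $\rho<\gamma^*$ throughout $(x_0,\infty)$, we therefore have $u'(x)<0$ at every large $x$ with $u(x)=u^*$, and there is at most one such point. Otherwise $\rho=\gamma^*$ eventually. Then $n_u'(x)=0$ for $u=u(x)$, because $n_u\ge\gamma^*$ with equality at $x$. By \eqref{psistar}, $u(x)=u^*$ eventually.

(ii) Under \eqref{T}, equation \eqref{psibar} gives $\gamma(u)>\gb$ for all $u\in(\ub,1]$. By Lemma \ref{rate}(a), $\rho(x)>\gb$ whenever $U(x)$ meets $(\ub,1]$. By Lemma \ref{rate}(c), there is then no bounded growth band, and $\ub\in U(x)$ at every rest point.

Suppose that $y\in(0,x_0)$ is a rest point. Then $\rho\le\gb$ on $[y,x_0)$, again by Lemma \ref{rate}(c). Since $B_{\ub}\ge\lambda+\delta$, equation \eqref{ode} gives
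\[
 \ub B_{\ub}'\le\lambda-\frac{\lambda B_{\ub}}{\lambda+\delta}\le0\quad\text{on }[y,x_0).
\]
As $B_{\ub}(y)=\lambda+\delta$, we get $B_{\ub}=\lambda+\delta$ on this interval. So $\rho=\gb$ there, $\ub$ is an interior minimizer of $H(x,\cdot)$, and $\partial_uB_u=a\gb$ at $\ub$. Differentiating \eqref{ode} in $u$ at $\ub$ yields
\[
 0=\gb(\lambda+\delta)-\frac{\lambda a\gb}{\lambda+\delta},
\]
contrary to $\delta<\delta_c$. Thus $(0,x_0)$ contains neither rest points nor growth bands, and (ii) follows from Lemma \ref{bands}.

(iii) Let $\varphi(x)=w(0)e^{-\gamma^*x}$ for $x>0$ and $\varphi(x)=w(-x)$ for $x\le0$. For $x>0$ put
\[
 D_u(x)=c(u)\varphi'(x)+\lambda\E[\varphi(x-uY)]-(\lambda+\delta)\varphi(x).
\]
We have $D_0=(b\gamma^*-\delta)\varphi>0$. For $u>0$, condition \eqref{S} says that $D_u(0+)>0$, and $D_u+uD_u'=u\Psi(\gamma^*,u)\varphi\ge0$ by \eqref{psistar}. Hence $D_u>0$ for all $u$. Since $\varphi$ is continuous, $e^{-\delta(t\wedge\tau)}\varphi(X_{t\wedge\tau})$ is a bounded submartingale under every strategy. This gives $V\ge\varphi$, and therefore $V(0+)=w(0)$.

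It follows that $B_u(x)\to\lambda\E[w(uY)]/w(0)$ as $x\downarrow0$, uniformly in $u\in[\ub/2,1]$. By \eqref{S}, for small $x$ we have $B_u(x)>c(u)\gamma^*+\lambda+\delta$ for all $u\ge\ub$. Since $\rho\le\gamma^*$ on the growth band, $x_0>0$. Also $B_{\ub}(0+)>\lambda+\delta$ and $\rho$ is bounded near $0$, so $U(x)$ stays away from $\ub$ as $x\downarrow0$.

The function $u(x)=\max U(x)$ is Borel. The drift $c(u(x))$ is negative and bounded away from zero on $(0,y]$ for every $y<x_0$, and positive and locally bounded away from zero on $(x_0,\infty)$. The latter extends to $x_0$ if $x_0$ is a kink, while $u(x_0)=\ub$ if $x_0$ is a rest point. So the motion between claims is obtained by inverting $\int dx/c(u(x))$, or by staying at the rest point. The resulting strategy is optimal by Lemma \ref{verif}. From $x<x_0$ it reaches $0$ in finite time unless a claim arrives first.
\end{proof}

\subsection{A Note on the Scope}
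For the parameters $\lambda=\beta=1$, $\eta=0.5$ and $\theta=0.7$ of \citet{PT18}, condition \eqref{T} holds for $0<\delta\le0.047$. In this range $u^*<1$ and $a\gamma^*<1.2$. The penalty $w(y)=\min(10^{10},(1+y)^2)$ satisfies $\E[w(uY)]\ge1+2(1-e^{-1})u$, and hence \eqref{S}. So deliberate run-off below a single positive threshold is optimal for it.

Three limitations should be stated. Condition \eqref{T} is only shown to be sufficient, and the rates $0.05$ and $0.1$ used in that paper are covered by part (i) of Theorem \ref{expo} but not by part (ii). Penalties that also depend on the surplus prior to ruin are not treated. Finally, we do not know whether the set $\mathcal E$ in Theorem \ref{osc} is ever nonempty.

\end{document}
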